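# THE NUMBER OF DIRECTIONAL IMPLICIT FUNCTIONS OF A QUASIDIFFERENTIABLE SYSTEM

Claude

*Autonomous unpublished manuscript*

## PREFACE

A quasidifferentiable system can have many implicit functions in a single direction. Their derivatives solve a linearized system, and this paper counts its solutions by means of mixed volumes of the quasidifferentials.

Weighted by determinants, the solutions obey an optimal analogue of Bernstein's bound for polynomials. For the inverse problem, provided the directional derivative vanishes only at the origin, their unweighted number is square integrable over the directions. Under the same proviso we determine, up to a constant factor, how slowly the distribution of this number can decay. The answer for two unknowns differs from that for three or more.

## 1. INTRODUCTION

We begin with the definitions. For a convex compact subset $U$ of a Euclidean space $E_k$, put
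$$h_U(z)=\max_{u\in U}(u,z),\qquad U(z)=\{u\in U\mid (u,z)=h_U(z)\}.$$
A function is *quasidifferentiable* at a point if its directional derivative there has the form $h_U-h_V$. The pair $[U,-V]$ is then a *quasidifferential* [2].

Demidova and Demyanov [1] showed how to solve a quasidifferentiable system along a prescribed direction. One lists the solutions of a *quasilinear* system and applies a determinant test to each. They noted that the list may have several entries. Later work, such as [3], concerns solvability and regularity. Here we ask how long the list can be.

Theorems 1 and 2 give the optimal bound for the sum of the determinants. Theorems 3 and 4 turn this into mean square bounds for the number of solutions, under the nondegeneracy assumptions stated there. Theorem 5 describes the possible tails of this number in the inverse problem. Theorem 6 is a nonhomogeneous version with the best constant.

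Mixed volumes count the roots of polynomial systems [4] and the intersections of corner loci of convex functions [5,6]. We borrow from tropical geometry the idea of placing the zeros of $u-v$ in the corner locus of $\max\{u,v\}$; see, for example, [7].

The closest earlier result on integrability that we know is due to Gulevich [8]. For a compactly supported $C^l$ mapping of $E_n$ to itself, the number of preimages is integrable to every power $p<l$, and this can fail for $p>l$. Theorem 6 reaches $p=2$ for arbitrary differences of convex functions, which include the $C^2$ mappings but need not even be differentiable. The one-dimensional estimate in the proof of Theorem 5 is of a type familiar from the study of critical values [9,10].

## 2. COUNTING IMPLICIT FUNCTIONS

Let $z=[x,y]$, where $x\in E_m$ and $y\in E_n$. Suppose that the functions $f_i$ $(i\in1:n)$ vanish at $z_0=[x_0,y_0]$ and have quasidifferentials $[U_i,-V_i]$ there. Put $F_i=h_{U_i}-h_{V_i}$. The quasilinear system for a direction $g\in E_m$ is
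$$F_i(g,q)=0\qquad\forall i\in1:n. \tag{1}$$
Denote its solution set by $Q(g)\subset E_n$.

Let $\mathcal M(z)$ be the set of $n\times(m+n)$ matrices whose $i$-th row lies in $U_i(z)-V_i(z)$ for every $i$. Keeping the last $n$ columns gives a set $M(z)$ of square matrices. Both mappings are upper semicontinuous, and their values are convex and compact.

Call a solution $z=[g,q]$ *regular* if every matrix in $M(z)$ is nonsingular. By compactness, this is the test of [1], up to the sign of one equation. To every solution, regular or not, we attach the weight
$$d(z)=\max_{A\in M(z)}|\det A|.$$

A *directional implicit function* is a solution $y(\alpha)=y_0+\alpha q+o(\alpha)$ of $f(x_0+\alpha g,y(\alpha))=0$ for small $\alpha>0$. We do not require it to be continuous, and we identify functions with the same derivative $q$. When speaking of these functions we assume that $f$ is continuous and that
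$$f(z_0+z)=F(z)+o(\|z\|). \tag{2}$$
This holds, for instance, if $f$ is locally Lipschitz. Every such derivative $q$ then solves (1), and every regular solution is such a derivative [1]. Our estimates concern (1) itself and do not use (2).

For convex compact sets $L_i\subset E_n$, let $\mathrm{MV}(L_1,\dots,L_n)$ be the coefficient of $\lambda_1\cdots\lambda_n$ in $\operatorname{vol}\sum\lambda_iL_i$. Let $e_0$ be the first basis vector of $E_{1+n}$, and let $\pi$ delete the corresponding coordinate. We use the following facts [11, Chapter 5].

(a) MV is symmetric, continuous and translation invariant. It is increasing and Minkowski linear in each argument. For segments with difference vectors $a_1,\dots,a_n$ it equals $|\det(a_1,\dots,a_n)|$.

(b) For $L_1,\dots,L_n\subset E_{1+n}$ there is a nonnegative measure $\sigma$ on the unit sphere such that
$$\mathrm{MV}(C,L_1,\dots,L_n)=\int h_C\,d\sigma$$
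for every convex compact $C$. Its atom at $\nu$ is $\mathrm{MV}(L_1(\nu),\dots,L_n(\nu))$, computed in $\nu^\perp$. If the $L_i$ are polytopes, $\sigma$ has finite support.

(c) $\mathrm{MV}(\operatorname{co}\{0,e_0\},L_1,\dots,L_n)=\mathrm{MV}(\pi L_1,\dots,\pi L_n)$.

Let $\nu$ be the unit vector along $[t,q]$, where $t=\pm1$. On $\nu^\perp$, the mapping $\pi$ multiplies volumes by $(1+\|q\|^2)^{-1/2}$. Hence
$$h_C(\nu)\,\sigma(\{\nu\})=h_C(t,q)\,\mathrm{MV}(\pi L_1(\nu),\dots,\pi L_n(\nu)). \tag{3}$$

Now introduce the sets
$$K_i=\operatorname{co}(U_i\cup V_i),\qquad K_i^g=\{[(v_1,g),v_2]\mid [v_1,v_2]\in K_i\}\subset E_{1+n}.$$
The projection $K_i^y=\pi K_i^g$ does not depend on $g$.

**Theorem 1.** *For every $g\in E_m$ and every convex compact set $C\subset E_{1+n}$ containing the origin,*
$$\sum_{t=\pm1}\ \sum_{q\in Q(tg)}h_C(t,q)\,d(tg,q)\le \mathrm{MV}(C,K_1^g,\dots,K_n^g). \tag{4}$$
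*In particular,*
$$\sum_{q\in Q(g)}d(g,q)\le \mathrm{MV}(K_1^y,\dots,K_n^y). \tag{5}$$

**Proof.** Apply (b) with $L_i=K_i^g$. Take $q\in Q(tg)$, put $z=[tg,q]$, and let $\nu$ be the unit vector along $[t,q]$.

Since $h_{U_i}(z)=h_{V_i}(z)$, the face $K_i(z)$ contains both $U_i(z)$ and $V_i(z)$. So it contains every segment joining a point of one to a point of the other. The image of $K_i(z)$ in $E_{1+n}$ is $L_i(\nu)$. Thus, for each $A\in M(z)$, the set $\pi L_i(\nu)$ contains a segment whose difference vector is the $i$-th row of $A$. By (a) and (3),
$$h_C(\nu)\,\sigma(\{\nu\})\ge h_C(t,q)\,d(z).$$

Distinct pairs $[t,q]$ give distinct vectors $\nu$, and $h_C\ge0$. Summation gives (4). To obtain (5), take $C=\operatorname{co}\{0,e_0\}$ and use (c). Q.E.D.

For a nonsingular linear system, with $U_i$ and $V_i$ single points, $\sigma$ consists of just two atoms and (4) is an equality. If $C$ is a segment on the $j$-th axis of $E_n$, this equality is Cramer's rule for $|q^{(j)}|$.

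The bound (5) is also attained for every prescribed collection of polytopes.

**Theorem 2.** *Let $P_1,\dots,P_n\subset E_n$ be polytopes with positive mixed volume. There is a system (1) with $m=1$, with polytopes $U_i,V_i$ and with $K_i^y=P_i$, whose regular solutions for $g=1$ have total weight $\mathrm{MV}(P_1,\dots,P_n)$.*

**Proof.** To each vertex $a$ of $P_i$ assign a function $\ell_{ia}(q)=c_{ia}+(a,q)$, with generic constants $c_{ia}$. Let $S_i(q)$ be the set of vertices $a$ for which $\ell_{ia}(q)$ is largest.

Fix $q$ and choose $a_i\in S_i(q)$. Consider all the differences $a-a_i$, where $a\in S_i(q)\setminus\{a_i\}$ and $i\in1:n$. They are linearly independent, since a dependence would impose one of finitely many nontrivial linear relations on the constants. Consequently there are only finitely many points $q^*$ at which every $S_i$ has more than one element, and at these points $S_i(q^*)=\{a_i,a_i'\}$.

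Apply (b), (c) and (3) to the polytopes $L_i=\operatorname{co}_a\{[c_{ia},a]\}$. This gives the mixed cell formula (compare [5])
$$\mathrm{MV}(P_1,\dots,P_n)=\sum_{q^*}|\det(a_1-a_1',\dots,a_n-a_n')|. \tag{6}$$

For small $\varepsilon>0$ put
$$U_i=L_i,\qquad V_i=\operatorname{co}\left\{\left[\varepsilon+\tfrac12(c_{ia}+c_{ia'}),\ \tfrac12(a+a')\right]\ \middle|\ a\ne a'\right\}.$$
Then $K_i^y=P_i$. Moreover, $F_i(1,q)+\varepsilon$ is half the gap between the two largest of the numbers $\ell_{ia}(q)$. Near $q^*$, system (1) therefore reads
$$|\ell_{ia_i}(q)-\ell_{ia_i'}(q)|=2\varepsilon\qquad\forall i\in1:n.$$
It has $2^n$ solutions there. At each of them $M$ is a single matrix with rows $\pm\frac12(a_i-a_i')$. Their weights add up to the term of (6) belonging to $q^*$. By (5), any other solution has weight zero. Q.E.D.

By continuity and monotonicity, for arbitrary convex compact sets $P_i$ the supremum of the left side of (5), over all systems with $K_i^y\subset P_i$, is $\mathrm{MV}(P_1,\dots,P_n)$.

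Inequality (5) allows at most $\mathrm{MV}/\delta$ solutions of weight at least $\delta$. Solutions of small weight may be numerous, but we shall now see that this happens in few directions. The tool is the area formula [12, 3.2.5]: for a Lipschitz mapping $\psi$ of $E_k$ to itself and a Borel function $w\ge0$,
$$\int w\,|\det\psi'|=\int\sum_{\psi(q)=b}w(q)\,db.$$

Let $I$ range over the sets of $n$ coordinates of $E_{m+n}$, and let $A_I$ consist of the corresponding columns of $A$. Let $\mathcal V_I$ be the mixed volume of the projections of $K_1,\dots,K_n$ on these coordinates, and let $\mathcal V$ be the right side of (5). Put
$$J(z)=\max_{A\in\mathcal M(z)}(\det AA^T)^{1/2}.$$
Denote by $N_\delta(g)$ the number of regular solutions $z=[g,q]$ with $\|z\|<1$ and $J(z)\ge\delta$. The last condition involves all the variables jointly and permits $d(z)$ to be arbitrarily small. We write $\omega_k$ for the volume of the unit ball of $E_k$.

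**Theorem 3.** *For every system (1) and every $\delta>0$,*
$$\int_{E_m}N_\delta(g)^2\,dg\le\delta^{-2}\,\omega_m\,\mathcal V\sum_I\mathcal V_I .$$

**Proof.** The generalized Jacobian of $F$ at $z$ lies in $\mathcal M(z)$. By Clarke's implicit function theorem [13, Section 7.1], the zero set of $F$ is therefore a Lipschitz graph over $E_m$ near each regular solution. Split the Borel set $Z$ of counted solutions into countably many disjoint pieces $\zeta(G)$. Here $\zeta(g)=[g,q(g)]$ is a Lipschitz solution of (1) on an open set, and $G$ is a Borel subset of that set.

At almost every $g$, both $\zeta$ and the functions $h_{U_i}\circ\zeta=h_{V_i}\circ\zeta$ are differentiable. For $u\in U_i(\zeta(g))$, the nonnegative function $h_{U_i}\circ\zeta-(u,\zeta)$ vanishes at $g$, and hence so does its derivative. The same holds for $V_i$. It follows that
$$A\,\zeta'(g)=0\qquad\forall A\in\mathcal M(\zeta(g)).$$

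Write $A=(A_x,A_y)$, so that $q'=-A_y^{-1}A_x$. Let $\zeta_{I^c}$ consist of the $m$ coordinates of $\zeta$ outside $I$. The identity for complementary minors gives
$$|\det\zeta_{I^c}'|=|\det A_I|\,/\,|\det A_y|.$$
Choose $A$ attaining $J$, and put $d_I(z)=\max_{A\in\mathcal M(z)}|\det A_I|$. By the Cauchy–Binet formula, almost everywhere on $G$,
$$\delta^2\le\sum_I(\det A_I)^2\le d(\zeta)\sum_I d_I(\zeta)\,|\det\zeta_{I^c}'|.$$
Divide by $d(\zeta)$, integrate over $G$, and sum over the pieces. The area formula yields
$$\delta^2\int\sum_{[g,q]\in Z}\frac{dg}{d(g,q)}\le\sum_I\int_{\|b\|<1}\ \sum_{z\in Z,\ z_{I^c}=b}d_I(z)\,db\le\omega_m\sum_I\mathcal V_I .$$
The last step is (5), with the coordinates in $I$ regarded as the unknowns.

Finally, the Cauchy–Schwarz inequality and (5) give
$$N_\delta(g)^2\le\sum_{[g,q]\in Z} d(g,q)\ \sum_{[g,q]\in Z}\frac1{d(g,q)}\le\mathcal V\sum_{[g,q]\in Z}\frac1{d(g,q)},$$
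and it remains to integrate. Q.E.D.

**Corollary 1.** *Suppose that $Q(0)=\{0\}$, and that all matrices in $\mathcal M(z)$ have rank $n$ at every solution $z\neq0$. Then the number of regular solutions of (1) is square integrable over the unit sphere of $E_m$.*

Indeed, compactness and homogeneity give $\delta$ and $R$ such that $J(z)\ge\delta>0$ and $\|z\|\le R\|g\|$ at all nonzero solutions. For $0<\|g\|<1/R$, the function $N_\delta$ thus counts every regular solution.

## 3. COUNTING INVERSE FUNCTIONS

We turn to the system $x+\phi(y)=0$, where $x,y\in E_n$ and $n\ge2$. From now on $[U_i,-V_i]$ is a quasidifferential of $\phi_i$ at $y_0$, and $K_i=\operatorname{co}(U_i\cup V_i)\subset E_n$. With $\Phi_i=h_{U_i}-h_{V_i}$, system (1) becomes
$$\Phi(q)=-g. \tag{7}$$
Call the quasilinear mapping $\Phi$ *proper* if $\Phi(q)\ne0$ for $q\ne0$. Let $N(g)$ be the number of all solutions of (7). The symbols $\mathbf P$ and $\mathbf E$ refer to the uniform probability on the unit sphere $S\subset E_n$.

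Two questions arise.

1. How large can $N$ be on average, for quasidifferentials of a given size?
2. How often can $N$ be very large?

We first check that $N$ counts the right objects.

**Lemma.** *Let $\Phi$ be proper. For almost every $g\in S$, system (7) has finitely many solutions, and at each of them $M$ consists of the single nonsingular matrix $\Phi'(q)$. If $\phi$ is continuous and (2) holds, these solutions are exactly the derivatives of the directional inverse functions.*

**Proof.** Let $Y$ be the set where some $h_{U_i}$ or $h_{V_i}$ is not differentiable, or where $\det\Phi'=0$. By Rademacher's theorem and the area formula, the cone $\Phi(Y)$ has measure zero. If $-g\notin\Phi(Y)$, the solutions of (7) are isolated. They form a compact set, so there are finitely many.

Let $q$ be one of them and put $A=\Phi'(q)$. If $r$ is small and $0<\alpha<\alpha(r)$, the continuous mapping
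$$\tau\mapsto\tau-\alpha^{-1}A^{-1}\big[x_0+\alpha g+\phi(y_0+\alpha(q+\tau))\big]$$
takes the ball $\|\tau\|\le r$ into itself. Brouwer's theorem gives fixed points $\tau(\alpha)$, which can be chosen to tend to zero. The converse follows from (2). Q.E.D.

Let $B$ be the unit ball of $E_n$. In the present setting
$$K_i^g=\operatorname{co}\big((\{g^{(i)}\}\times U_i)\cup(\{0\}\times V_i)\big).$$
Put
$$D(g)=\mathrm{MV}(\{0\}\times B,K_1^g,\dots,K_n^g),\qquad W_i=\mathrm{MV}(K_1,\dots,K_{i-1},B,K_{i+1},\dots,K_n).$$

**Theorem 4.** *If $\Phi$ is proper, then (with $0/0=0$)*
$$\mathbf E\,\frac{(N(g)+N(-g))^2}{2D(g)}\le\mathbf E\,\|\Phi\|^{1-n}. \tag{8}$$
*Equality holds for every nonsingular linear mapping with one-point sets $U_i,V_i$. Moreover, for every proper $\Phi$,*
$$\mathbf E N^2\le\Big(\sum_iW_i^2\Big)^{1/2}\,\mathbf E\,\|\Phi\|^{1-n}. \tag{9}$$

**Proof.** For almost every $g$ we can define
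$$T(g)=\sum_{q\in Q(g)}\frac1{\|q\|\,|\det\Phi'(q)|}.$$
Take $C=\{0\}\times B$ in (4). The Cauchy–Schwarz inequality gives
$$(N(g)+N(-g))^2\le D(g)\,(T(g)+T(-g)). \tag{10}$$
By homogeneity, the area formula and polar coordinates,
$$\omega_n\mathbf ET=\int_{\|b\|<1}\sum_{\Phi(q)=b}\frac{\|b\|}{\|q\|\,|\det\Phi'(q)|}\,db\le\int_{\|\Phi(q)\|<1}\frac{\|\Phi(q)\|}{\|q\|}\,dq=\omega_n\mathbf E\|\Phi\|^{1-n}.$$
Together with (10), this proves (8). In the linear case every step is an equality.

Next, $K_i^g\subset\operatorname{co}\{0,g^{(i)}e_0\}+\{0\}\times K_i$. Substitute these larger sets in $D(g)$ and expand by linearity. Only the terms containing exactly one segment parallel to $e_0$ survive. By (c),
$$D(g)\le\sum_i|g^{(i)}|W_i\le\Big(\sum_iW_i^2\Big)^{1/2}\qquad\forall g\in S.$$
Since $(N(g)+N(-g))^2\ge N(g)^2+N(-g)^2$, inequality (9) follows. Q.E.D.

Our examples rest on the following observation. Suppose that a positively homogeneous function is $C^{1,1}$ away from the origin, with Hessian of norm at most $\lambda/\|q\|$. Its Hessian annihilates $q$, so adding $\lambda\|q\|$ makes it convex. It therefore has the form $h_U-h_{\lambda B}$.

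**Corollary 2.** *Suppose that $U_i,V_i\subset rB$ for all $i$, and that $\|\Phi(q)\|\ge\mu\|q\|$ with $\mu>0$. Then the topological degree of $\Phi$ and the number $N$ satisfy*
$$(\deg\Phi)^2\le\mathbf EN^2\le\sqrt n\;n!\,\omega_n\,(r/\mu)^{n-1}.$$
*The exponent $n-1$ cannot be lowered for either quantity.*

**Proof.** By the Lemma, $|\deg\Phi|\le N$ almost everywhere. Also $W_i\le n!\,\omega_nr^{n-1}$, so (9) gives the upper bound.

For large $k$, choose at least $ck^{n-1}$ disjoint caps of radius $1/k$ in $S$. Map each cap onto $S$ with degree one by a rescaled copy of a fixed smooth mapping that is constant near the boundary. Send the rest of $S$ to that constant value. The homogeneous extension has $\mu=1$ and degree at least $ck^{n-1}$. By the observation above, we can take $r=O(k^2)$. Q.E.D.

Thus the root mean square of $N$ is at most of order $(r/\mu)^{(n-1)/2}$. The area formula alone bounds only the mean, and with the exponent $n-1$.

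We now answer the second question.

**Theorem 5.** *Let $p_1\ge p_2\ge\dots\ge0$. A proper quasilinear mapping of $E_n$ and a constant $c>0$ satisfying*
$$\mathbf P(N\ge k)\ge c\,p_k\qquad\forall k\ge1$$
*exist if and only if*
$$\sum_k\sqrt{p_k}<\infty\quad\text{when }n=2,\qquad\qquad\sum_kk\,p_k<\infty\quad\text{when }n\ge3 .$$

**Proof.** *Necessity.* For $n\ge3$ use (9) and the identity $\mathbf EN^2=\sum_k(2k-1)\mathbf P(N\ge k)$.

Let $n=2$, and let $\gamma(\theta)$ be a continuous argument of $\Phi(\cos\theta,\sin\theta)$ on $[0,2\pi]$. On the circle, support functions have derivatives of bounded variation. Since $\Phi$ is proper, $\gamma$ is Lipschitz and $\gamma'$ has bounded variation too.

Let $O\subset(0,2\pi)$ be the open set where the two one-sided limits of $\gamma'$ are nonzero and have the same sign. Outside $O$ we have $\gamma'=0$, except on a countable set. Hence the complement of $O$ has an image of measure zero.

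On each component $I_j$ of $O$ the function $\gamma$ is strictly monotone. Unless $I_j=(0,2\pi)$, it has an endpoint at which zero lies between the one-sided limits of $\gamma'$. Thus $|\gamma'|\le v_j$ on $I_j$, where $v_j$ is the variation of $\gamma'$ on the closure of $I_j$, including the jumps at its ends. We have $\sum v_j<\infty$, and so
$$\sum_j|\gamma(I_j)|^{1/2}\le\Big(\sum_j|I_j|\Big)^{1/2}\Big(\sum_jv_j\Big)^{1/2}<\infty .$$
(In the exceptional case the sum on the left has only one term.)

Only finitely many intervals $\gamma(I_j)$ have length at least $2\pi$. Hence, almost everywhere, $N$ is a bounded function plus a sum of indicators of arcs $\Gamma_j$ with $\sum\mathbf P(\Gamma_j)^{1/2}<\infty$. The Lorentz functional
$$\psi\mapsto\int_0^\infty\mathbf P(|\psi|>t)^{1/2}\,dt$$
is a norm [14, Chapter 4, Theorem 4.3]. The triangle inequality and monotone convergence now give $\sum_k\mathbf P(N\ge k)^{1/2}<\infty$.

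*Sufficiency.* Let $H$ be a $C^{1,1}$ function on $E_{n-1}$ and let $\Pi$ be a bounded box. Take a smooth compactly supported function $\eta$ equal to one on $\Pi$, and put
$$G(s)=\big(\eta(s)H(s)+(1-\eta(s))s_1,\ s_2,\dots,s_{n-1}\big).$$
Define $\Phi(t,s)=[t,\,tG(s/t)]$ for $t>0$, and $\Phi(t,s)=[t,s]$ for $t\le0$.

Since $G$ is the identity outside a bounded set, $\Phi$ is $C^{1,1}$ away from the origin. It is therefore quasilinear, and it is clearly proper. For $g$ on the ray of $-[1,b]$, the number $N(g)$ equals the number of solutions of $G(s)=b$. Central projection distorts measure by a bounded factor on the bounded set $G(\Pi)$. So it suffices to choose $H$ and $\Pi$ such that, for each $k$, the points with at least $k$ preimages in $\Pi$ have measure at least $p_k$.

Let $n=2$. Fix a smooth function $\beta\ge0$ with maximum one and support in $(0,1)$. Place disjoint intervals $(t_k,t_k+\sqrt{p_k})$ in a bounded interval $\Pi$, omitting those with $p_k=0$. Put
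$$H(s)=\sum_kp_k\,\beta\big((s-t_k)/\sqrt{p_k}\big).$$
The terms have disjoint supports and uniformly bounded second derivatives, so $H\in C^{1,1}$. Every $b\in(0,p_k)$ is attained in each of the first $k$ intervals.

Let $n\ge3$. By monotonicity, the numbers $l_j=4^jp_{2^j}$ $(j\ge0)$ have a finite sum. Place disjoint intervals of lengths $l_j+2^{1-j}$ in a bounded interval $\Lambda$. In the $j$-th interval take a smooth cutoff function $\chi_j$ that equals one on a subinterval of length $l_j$ and satisfies $|\chi_j^{(i)}|\le C2^{ij}$ for $i=0,1,2$. Put
$$H(s)=\sum_j4^{-j}\chi_j(s_2)\sin(2^{j+1}\pi s_1),\qquad\Pi=[0,1]\times\Lambda\times[0,1]^{n-3}.$$
As before, $H\in C^{1,1}$. Suppose that $|b_1|<4^{-j}$, that $\chi_j(b_2)=1$, and that the remaining coordinates of $b$ lie in $[0,1]$. Then $b$ has at least $2^{j+1}$ preimages in $\Pi$. Such points have measure at least $2p_{2^j}$, which settles all $k$ with $2^j\le k<2^{j+1}$. Q.E.D.

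**Remark 1.** The choice $p_k=k^{-2}\log^{-4}(k+1)$ shows that, for every $n\ge2$, all moments of $N$ of order greater than two can be infinite. The tail $p_k=(k\log(k+1))^{-2}$ is possible with three unknowns but impossible with two.

Without homogeneity the mean square inequality takes a particularly simple form.

**Theorem 6.** *Let $u_i,v_i$ be finite convex functions on $E_n$, and let $\Omega\subset E_n$ be compact. Let $P_i$ be the convex hull of all subgradients of $u_i$ and $v_i$ at points of $\Omega$. If $N_\Omega(b)$ is the number of solutions of $u(q)-v(q)=b$ in $\Omega$, then*
$$\int_{E_n}N_\Omega(b)^2\,db\le\mathrm{MV}(P_1,\dots,P_n)\operatorname{vol}\Omega .$$
*Equality occurs in examples where $N_\Omega$ is arbitrarily large.*

**Proof.** Fix $b$. Apply (5) with $m=1$ and $g=1$ to the sets
$$U_i=\operatorname{co}\{[u_i(q)-(p,q),\,p]\mid q\in\Omega,\ p\in\partial u_i(q)\}$$
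and the sets $V_i$ formed in the same way from $v_i+b^{(i)}$. On $\Omega$ we have $F(1,q)=u(q)-v(q)-b$, and $K_i^y=P_i$.

As in the Lemma, for almost every $b$ all the functions are differentiable at every solution in $\Omega$, and $\Delta(q)=|\det(u-v)'(q)|$ is positive there. The matrix $(u-v)'(q)$ belongs to $M(1,q)$, so $\sum\Delta(q)\le\mathrm{MV}(P_1,\dots,P_n)$. Therefore
$$N_\Omega(b)^2\le\mathrm{MV}(P_1,\dots,P_n)\sum\Delta(q)^{-1}.$$
By the area formula, the integral of the last sum is at most $\operatorname{vol}\Omega$.

For equality take $\Omega=[0,k]^n$. Let $u_i$ and $v_i$ be the maxima of $jq^{(i)}-j^2/2$ over the odd and the even $j\in0:k$, respectively. As a function of $q^{(i)}$, the difference $u_i-v_i$ maps each interval $[j,j+1]\subset[0,k]$ affinely onto $[-\frac12,\frac12]$. Thus $N_\Omega=k^n$ on an open unit cube. Also $P_i=\operatorname{co}\{0,ke_i\}$, so both sides equal $k^{2n}$. Q.E.D.

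**Remark 2.** A $C^2$ function with compact support becomes convex after a multiple of $\|q\|^2$ is added. Theorem 6 therefore covers the case $p=l=2$, which lies between the two statements of [8] quoted in the Introduction.

We finish by applying (5) to the system studied in [1].

**Example.** Let $y_0=0$ and
$$\phi_1(y)=|y^{(1)}|-2|y^{(2)}|,\qquad\phi_2(y)=|y^{(1)}-y^{(2)}|.$$
With the quasidifferentials used in [1],
$$K_1=\operatorname{co}\{(\pm1,0),(0,\pm2)\},\qquad K_2=\operatorname{co}\{(1,-1),(-1,1)\}.$$
The segment $K_2$ has length $2\sqrt2$, and the width of $K_1$ perpendicular to it is also $2\sqrt2$. Hence $\mathrm{MV}(K_1,K_2)=8$, and in no direction can the weights add up to more than $8$.

For $g=(1,0)$ the solutions of (7) are $\pm(1,1)$, each of weight $1$. For $g=(-1,-1)$ they are $\pm(1,0)$, each of weight $3$. None of these four solutions is regular.

For $g=(0,-1)$ there are four solutions, all regular. They are $\pm(2,1)$, of weight $1$, and $\pm(\frac23,-\frac13)$, of weight $3$. Their total weight is $8$, so this system attains the bound (5).
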